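\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Smoothed Error Bounds for Optimal Transport Plans,\\ With and Without Dual Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable solvers for optimal transport certify the value of a plan, while applications use the plan itself. In this paper, we show that for randomly perturbed data the value controls the plan in total variation. Let an arbitrary cost matrix on $N$ points receive entrywise noise of scale $\sigma$. If the marginals are uniformly random, then all $\eps$-optimal plans lie within expected distance $O((\eps/\sigma)^{1/3})$ of the sparse optimal plan, for every $N$. Up to polylogarithmic factors, the same holds for Gaussian perturbations, of fixed relative size, of any marginals with masses $O(1/N)$. For quadratic Dual Regularized Optimal Transport with bounded costs and masses $O(1/N)$, a cube-root bound holds with no noise in the marginals. By iterating dual regularization, we also obtain a dimension-free logarithmic bound for unregularized transport with fixed marginals, in terms of the fluctuations of the dual solution. With dependent noise, this last bound cannot be made polynomial. Finally, for bounded costs and with costs and marginals both perturbed, \textsc{Project and Forget} in random order recovers the optimal transport plan to any fixed accuracy in polylogarithmically many sweeps.
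\end{abstract}

\section{Introduction}

Optimal transport produces a number and a plan. In color transfer, domain adaptation and matching, the plan is the useful part, and its sparsity is what makes it readable. The guarantees for fast approximate solvers, however, concern the number: they return a plan whose cost is within $\eps$ of the optimum. Such a plan may have no entry in common with the optimal one. Making the objective strongly convex in the plan removes this difficulty, but it also removes the guarantee that the solution is a forest. We ask when the value determines the plan without any such term.

\subsection{Background}

Sonthalia and Gilbert \cite{drot} introduced Dual Regularized Optimal Transport (DROT) in order to compute sparse plans at scale. They regularize the prices, which amounts to penalizing the marginals as in unbalanced transport \cite{lms,blondel}, and they solve the resulting problem with \textsc{Project and Forget} \cite{pf}. Their statements about the plan are asymptotic. Its support lies in that of an optimal transport plan beyond an unspecified value of the regularization parameter, and the rate of the solver involves a constant that depends on the instance. The obstacle is that the DROT objective, like the transport objective, is linear along every cycle.

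The same obstacle appears elsewhere. The near-linear time algorithms of \cite{awr,jst} approximate the value. Weed \cite{weed} bounds the error of the entropic plan through the gap between the two best vertices, and points to the structure of the set of nearly optimal plans as the missing piece of the theory. Lu and Yang \cite{pdot} obtain linear convergence after a number of iterations polynomial in the dimension. Smoothed analysis \cite{st} gives lower bounds on gaps and stability radii \cite{bv,bcmr,friedlander}, but these are inverse polynomial in the dimension. For the quadratic cost and a source with a density, there are error bounds in $L^2$ or Wasserstein distance \cite{ln,ruan}, which use the geometry of the cost. The closest statement to ours is the \emph{asymptotic essential uniqueness} theorem of Aldous \cite{aldous}: with i.i.d.\ costs, a nearly optimal assignment shares almost all its edges with the optimal one. That theorem is qualitative, and its proof relies on the tree-like local limit of the i.i.d.\ model.

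\paragraph{Our Contribution.}
We start from an arbitrary cost matrix and add noise of scale $\sigma$ to its entries (Definition~\ref{def:cost}). We bound the expected $\ell_1$ radius of the set of \emph{all} $\eps$-optimal plans for the perturbed instance. Specifically,
\begin{enumerate}
\item for DROT with fixed marginals, the radius is $O(\eps^{1/3})$, with a constant that depends on the noise, the curvature of the penalty and a bound on the marginals of the plans, but not on the dimension (Theorem~\ref{thm:drot});
\item for unregularized transport whose marginals are also perturbed, the radius is $O((K^2\eps/\sigma)^{1/3})$, where $K$ depends only on the law of the marginals (Theorem~\ref{thm:ot});
\item for unregularized transport with fixed marginals and prices that fluctuate by $O(\sigma)$, the radius tends to zero logarithmically, uniformly in the dimension (Theorem~\ref{thm:fixed}), and an exponential loss is unavoidable when the noise may be dependent (Proposition~\ref{prop:lower}); and
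\item for bounded costs, \textsc{Project and Forget} in random order recovers the plans of items 1 (quadratic case) and 2 in a number of sweeps with no explicit dependence on the dimension (Corollary~\ref{cor:pf}).
\end{enumerate}

\section{Preliminaries}

\subsection{Definitions}

We work on a bipartite graph with $m$ sources, $n$ targets, edge set $E$ and maximum degree $D$. We put $N=m+n$. The usual case is the complete graph, for which $D=\max(m,n)$. The marginals are positive vectors $a\in\Delta^m$ and $b\in\Delta^n$ in the probability simplices, and $d=(a,b)$. A plan is a vector $P\in\R_+^E$, and $AP\in\R^N$ lists its row and column sums. Thus $(A^Ty)_{ij}=y_i+y_j$. We write $\one_e$ for a coordinate vector, and $\lesssim$ for inequality up to an absolute constant.

\subsection{Background Problem Formulations}

All of our problems have the following form.

\begin{prob}\label{prob:main}
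Given a cost $C\in\R^E$ and closed convex functions $h_v:\R\to\R\cup\{+\infty\}$, minimize
\[
F(P)=\ip{C}{P}+\sum_v h_v\big((AP)_v\big)\qquad\text{subject to: } P\ge0 .
\]
\end{prob}

We assume that $F$ is finite somewhere. Optimal transport (OT) is the case in which $h_v$ is $0$ at $d_v$ and $+\infty$ elsewhere. DROT with separable regularizers maximizes $\ip{d}{y}-\gamma^{-1}\sum_v\phi_v(y_v)$ over prices with $A^Ty\le C$. By \cite[Theorem 1]{drot}, its plan solves Problem~\ref{prob:main} with
\[
h_v(t)=\gamma^{-1}\phi_v^*\big(\gamma(d_v-t)\big).
\]
For a minimizer $P^*$, the quantity that we study is
\[
\rad(\eps)=\sup\{\|P-P^*\|_1:\ P\ge0,\ F(P)\le F(P^*)+\eps\}.
\]
Without noise there is nothing to say: if $C=0$, then every coupling solves OT.

\subsection{Smoothed instances}

\begin{defn}\label{def:cost}
A random cost $C$ with a density is \emph{$\sigma$-smoothed} if, for every edge $e$, the conditional distribution function $\Phi$ of $C_e$ given the other entries satisfies $\Phi'\le(\Phi+1/D)/\sigma$ almost everywhere.
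\end{defn}

For example, take any fixed matrix and add independent noise to its entries. Laplace noise of scale $\tau$ gives $\sigma=\tau$. Gaussian noise of standard deviation $\tau$ gives $\sigma=\tau/(1+\sqrt{2\log D})$, by the Mills ratio bound. Noise with density at most $1/\tau$ gives $\sigma=\tau/D$. The definition also allows dependent entries.

\begin{defn}\label{def:marg}
On the complete graph with $m,n\ge2$, the marginals $d$ are \emph{smoothed with constant $K$} if they are independent of $C$ and one of the following holds.
\begin{itemize}
\item[(U)] $d$ is uniform on $\Delta^m\times\Delta^n$, and $K=1$.
\item[(G)] For some $d^0\in\Delta^m\times\Delta^n$ and $s>0$, the density of $d$ on $\Delta^m\times\Delta^n$ is proportional to $\exp(-N^2\|d-d^0\|_2^2/2s^2)$, and $K=(N\|d^0\|_\infty+s\sqrt{\log N})^5/s^4$.
\end{itemize}
\end{defn}

Case (U) is the one used in the sparsity experiment of \cite{drot}. In case (G), $s$ is the size of the noise relative to a typical mass. If $s$ is fixed and the masses in $d^0$ are $O(1/N)$, then $K=O(\log^{5/2}N)$.

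\section{Theoretical analysis}

In this section we first state the error bounds. We then specialize the first of them to the usual regularizers, and we finish with the consequences for \textsc{Project and Forget}. The proofs are in the Appendix.

\subsection{Solution properties}

If $h_v$ is differentiable at $t_v=(AP^*)_v$, we write
\[
R_v(u)=h_v(t_v+u)-h_v(t_v)-h_v'(t_v)u .
\]
A strongly convex dual regularizer makes $R_v$ at most quadratic. Smallness of $R_v$ is all that we use.

\begin{thm}\label{thm:drot}
Let $C$ be $\sigma$-smoothed, and suppose that Problem~\ref{prob:main} almost surely has a minimizer $P^*$. Then $P^*$ is almost surely unique and supported on a forest. Fix $w\in\R_+^N$ and $0<\eta\le\sigma$. There is a random variable $Z\ge0$ with $\E Z\le18\|w\|_1\eta/\sigma$ for which the following holds. Whenever $AP^*\le w$, each $h_v$ is differentiable at $t_v$, and $\ell$ is a positive integer with
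\begin{equation}\label{eq:soft}
R_v(u)\le\eta|u|/4\qquad\text{for all $v$ and all } |u|\le t_v/\ell ,
\end{equation}
every $P\ge0$ satisfies
\[
\|(P^*-P)_+\|_1\le Z+\frac{2\ell}{\eta}\big(F(P)-F(P^*)\big).
\]
If also $AP\le w$, the same bound holds for $\|P-P^*\|_1$.
\end{thm}

For smooth penalties $\ell$ is of order $1/\eta$. The bound then has the form $\eta/\sigma+\eps/\eta^2$, and the best $\eta$ gives $\eps^{1/3}$.

The reason is as follows. Noise rarely leaves the flow on a given edge free to move at negligible cost. This does not exclude a very long cycle whose cost \emph{per edge} is negligible. In DROT, however, we may move flow along a short piece of such a cycle and let it fade out, creating and destroying a little mass on the way. A cheap global change therefore yields many cheap local ones.

In OT we cannot create or destroy mass. Noise in the marginals gives a different mechanism, since it places an almost empty edge on a typical long path of the optimal tree.

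\begin{thm}\label{thm:ot}
Consider OT with $\sigma$-smoothed costs and with marginals that are smoothed with constant $K$. Let $P^*$ be the optimal plan and $r=C-A^Ty^*\ge0$ the optimal reduced cost. Both are almost surely unique. For every $\theta\in(0,1]$ there is a random variable $Z\ge0$ with $\E Z\lesssim K\theta$ such that every $P\ge0$ satisfies
\begin{equation}\label{eq:ot}
\|P-P^*\|_1\le Z+\frac{13}{\theta}\|AP-d\|_1+\frac{24}{\sigma\theta^2}\ip{r}{P}.
\end{equation}
In particular, for all $\eps>0$,
\[
\E\,\rad(\eps)\lesssim\big(K^2\eps/\sigma\big)^{1/3}.
\]
\end{thm}

Theorem~\ref{thm:ot} assumes nothing about the unperturbed cost, not even a bound on its size. It also covers plans that are chosen after the noise has been seen. Hence any solver that reaches additive error of order $\sigma\delta^3/K^2$ in the value recovers the sparse plan to expected error $\delta$. For bounded costs and $m=n$, the method of \cite{jst} does so in parallel depth $\tilde O(K^2/\sigma\delta^3)$, with $n^2$ times as much work. The bound applies equally to the entropic plan with parameter $\eps/\log(mn)$, and to the optimal plan of any cost $C'$ with $\|C'-C\|_\infty\le\eps/2$.

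We next remove both the regularizer and the noise in the marginals. Call $y^*$ a \emph{price vector} if $A^Ty^*\le C$, with equality on the support of $P^*$, and $-y_v^*\in\partial h_v((AP^*)_v)$ for all $v$. For OT, these are the optimal dual solutions.

\begin{thm}\label{thm:fixed}
Fix any bipartite graph and any marginals $d$. Let $C$ be $\sigma$-smoothed, and let each $h_v$ be infinite outside $[0,d_v]$, as it is for OT. Suppose that there are a price vector $y^*=y^*(C)$, a deterministic vector $y^0$ and a number $Y\ge\sigma$ with
\[
\E\sum_v d_v(y_v^*-y_v^0)^2\le Y^2 .
\]
Then, for $0<\eps\le Y/4$,
\[
\E\,\rad(\eps)\lesssim\left(\frac{Y^2}{\sigma^2\log(Y/\eps)}\right)^{1/3}.
\]
\end{thm}

Although this statement does not mention dual regularization, its proof does. We solve a sequence of DROT problems, each centered at the previous prices, and show that one of them is accurate enough for the argument of Theorem~\ref{thm:drot}. The bound is useful when $Y/\sigma$ stays bounded, as in the following case.

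\begin{cor}\label{cor:matching}
Take any bipartite graph with $n$ vertices on each side and maximum degree $D$. Give its edges independent weights in $[0,1]$ with densities at most $\rho$, and let $0<\eps\le1/4$. Then every matching whose weight is within $\eps n$ of the maximum differs from the maximum weight matching in at most $Xn$ edges, where $\E X\lesssim(\rho^2D^2/\log(1/\eps))^{1/3}$.
\end{cor}

Thus the essential uniqueness property of \cite{aldous} holds on all bipartite graphs of bounded degree, with or without short cycles. Lam and Sen \cite{lamsen} prove a related property, correlation decay at each individual edge, for exponential weights on graphs that are locally tree-like or have degree at most three. Our bound is an average over edges and does not settle their question for other graphs.

Theorem~\ref{thm:fixed} needs $\eps/Y=\exp(-O(Y^2/\sigma^2))$ to give a small radius. Some dependence on $Y$ is necessary, and under Definition~\ref{def:cost} it must be exponential.

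\begin{prop}\label{prop:lower}
Consider OT with uniform marginals on the cycle with $N=2n\ge4$ vertices.
\begin{enumerate}
\item Independent standard Gaussian costs are $1$-smoothed, and $\rad(2/\sqrt N)=2$ with probability at least $1/2$.
\item There are $1$-smoothed, dependent Gaussian costs for which Theorem~\ref{thm:fixed} applies with $Y\lesssim\log N$, and for which $\rad(\eps)=2$ with probability at least $1/2$ at some $\eps\lesssim\sqrt{\log N}/N$.
\end{enumerate}
\end{prop}

So the power law in Theorem~\ref{thm:drot} does come from regularizing the dual. We do not know whether OT with fixed marginals has a bound polynomial in $\eps/\sigma$ and $Y/\sigma$ when the noise is independent. We also do not know whether the exponent $1/3$ is optimal.

\subsection{Example regularizers}

We record when \eqref{eq:soft} holds for the three regularizers of \cite{drot} and for the penalty of \cite{lms}. Each condition below is required for all $v$, and $y_v=-h_v'(t_v)$ is the optimal price.

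\paragraph{Quadratic.}
For $\phi_v(y)=y^2/2$ we have $h_v(t)=\gamma(t-d_v)^2/2$ and $R_v(u)=\gamma u^2/2$. It suffices that $\ell\ge2\gamma t_v/\eta$.

\paragraph{Exponential.}
For $\phi_v(y)=e^y$ the destroyed mass is $q_v=d_v-t_v>0$, and $R_v(u)\le u^2/q_v$ for $|u|\le q_v$. It suffices that $\ell\ge(t_v/q_v)\max(1,4/\eta)$.

\paragraph{Entropy.}
For $\phi_v(y)=y\log y-y$ and positive costs, $R_v(u)\le\gamma y_vu^2$ for $|u|\le1/\gamma$. It suffices that $\ell\ge\gamma t_v\max(1,4y_v/\eta)$.

\paragraph{Kullback--Leibler penalty.}
For $h_v(t)=\Gamma(t\log(t/d_v)-t+d_v)$ we have $R_v(u)\le\Gamma u^2/t_v$ for $|u|\le t_v$. It suffices that $\ell\ge4\Gamma/\eta$.

\medskip
We state the quadratic case in full. Since masses are of order $1/N$, we write $\gamma=\Gamma N$. Let $P_\gamma$ be the quadratic DROT plan, and let $\mathcal G$ be the event $\|C\|_\infty\le1$.

\begin{cor}\label{cor:quad}
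Let $C$ be $\sigma$-smoothed with $\sigma\le1$, and let $\Gamma\ge1$.
\begin{enumerate}
\item For fixed marginals with $\|d\|_\infty\le H/N$ and for $0<\eps\le\sigma^2/\Gamma$, quadratic DROT satisfies
\[
\E[\one_{\mathcal G}\rad(\eps)]\lesssim H(\Gamma\eps/\sigma^2)^{1/3}.
\]
\item For marginals smoothed with constant $K$ and for $\Gamma\ge1/\sigma$, the OT plan $P^*$ satisfies
\[
\E[\one_{\mathcal G}\|P_\gamma-P^*\|_1]\lesssim(K^2/\sigma\Gamma)^{1/3}.
\]
\end{enumerate}
\end{cor}

The second part is a quantitative counterpart of \cite[Corollary 2]{drot}. It says how large $\gamma$ must be for the two plans to share all but a small fraction of their mass.

\subsection{Efficient algorithm: \textsc{Project and Forget}}

For the quadratic regularizer, \textsc{Project and Forget} starts from $P=0$ and maintains the prices $y=\gamma(d-AP)$. Its step at the constraint $ij$ is
\[
P_{ij}\leftarrow\max\Big(0,\ P_{ij}+\frac{y_i+y_j-C_{ij}}{2\gamma}\Big),
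\]
and the constraint is forgotten when $P_{ij}=0$. The implementation in \cite{drot} scans the constraints. We instead draw each one independently and uniformly, and we call $|E|$ steps a sweep. Let $P^{(S)}$ be the plan after $S$ sweeps.

\begin{cor}\label{cor:pf}
There is an absolute constant $c_0$ such that the following holds for $\sigma$-smoothed costs and $\sigma,\delta\in(0,1]$.
\begin{enumerate}
\item If the marginals are fixed with $\|d\|_\infty\le H/N$, $\Gamma\ge1$ and $S\ge c_0H^5\Gamma^2/(\sigma^2\delta^3)$, then $\E[\one_{\mathcal G}\|P^{(S)}-P_\gamma\|_1]\le\delta$.
\item If the marginals are smoothed with constant $K$, $\Gamma=c_0K^2/(\sigma\delta^3)$ and $S\ge\Gamma^2\,\E(N\|d\|_\infty)^2$, then the OT plan satisfies $\E[\one_{\mathcal G}\|P^{(S)}-P^*\|_1]\le\delta$.
\end{enumerate}
\end{cor}

For example, take costs in $[-1/2,1/2]$ and masses of size $O(1/N)$, and perturb both by small Gaussian noise of relative size $1/\mathrm{polylog}\,N$. Then $\mathcal G$ holds with high probability, and $\delta^{-6}\,\mathrm{polylog}\,N$ sweeps recover the optimal plan of the perturbed instance to error $\delta$.

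\section{Appendix}
\subsection{Proofs}

We use the flow decomposition theorem \cite{amo} in the following form. Every $z\in\R^E$ can be written as $\sum_\pi\lambda_\pi\chi_\pi$ with $\lambda_\pi>0$. Here $\pi$ is a simple path or cycle along which the sign of $z$ alternates, and $\chi_\pi$ equals that sign on $\pi$ and zero elsewhere. The paths with an endpoint at $v$ have total weight $|(Az)_v|$, and their edge at $v$ has the sign of $(Az)_v$. To obtain this form, orient positive edges from sources to targets and negative edges the other way.

The randomness of the costs enters only through the next lemma. It is a version of the one-entry-at-a-time argument behind isolation lemmas \cite{bv}.

\begin{lem}\label{lem:threshold}
Let $C$ be $\sigma$-smoothed and $0<\eta\le\sigma$. If $\psi:\R^E\to[0,B]$ is measurable and nonincreasing in coordinate $e$, then
\[
\E\big[\psi(C-\eta\one_e)-\psi(C+\eta\one_e)\big]\le\frac{3\eta}{\sigma}\Big(\E\psi(C)+\frac BD\Big).
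\]
\end{lem}

\begin{proof}
Condition on the other entries. The function $\log(\Phi+1/D)$ is $1/\sigma$-Lipschitz, so
\[
\Phi(t+\eta)-\Phi(t-\eta)\le2\sinh(\eta/\sigma)(\Phi(t)+1/D)\le(3\eta/\sigma)(\Phi(t)+1/D).
\]
This is the claim for the indicator of a half-line with right endpoint $t\in[-\infty,\infty]$. Now integrate over the level sets $\{\psi>u\}$ for $0<u<B$.
\end{proof}

The next lemma is deterministic. It converts a cheap global change into cheap local ones.

\begin{lem}\label{lem:taper}
Let $x$ minimize $F$ over a box $\prod_e[0,B_e]$, where $B_e\le\infty$, and let $x'$ lie in the box. Put $t=Ax$ and $t'=Ax'$. Suppose that each $h_v$ is differentiable at $t_v$, with remainder $R_v$. Let $\eta>0$, let $\ell$ be a positive integer and let $E'\subset E$. Assume that
\begin{enumerate}
\item[(i)] $R_v(u)\le\eta|u|/4$ whenever $|u|\le\min(t_v,t'_v)/\ell$; and
\item[(ii)] for each $e\in E'$ there is $l_e$ with $F(x'')-F(x)\ge\eta(|x''_e-x_e|-l_e)$ for every $x''$ that lies entrywise between $x$ and $x'$.
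\end{enumerate}
Then
\[
\sum_{e\in E'}|x'_e-x_e|\le4\sum_{e\in E'}l_e+\frac{2\ell}{\eta}\big(F(x')-F(x)\big).
\]
\end{lem}

\begin{proof}
We may assume $F(x')<\infty$. Let $z=x'-x$ and $r=\nabla F(x)$. Optimality over a box gives $r_ez_e\ge0$ for every $e$. For any $q$ we have
\begin{equation}\label{eq:expand}
F(x+q)-F(x)=\ip{r}{q}+\sum_vR_v\big((Aq)_v\big).
\end{equation}
Decompose $z=\sum_\pi\lambda_\pi\chi_\pi$. For $e\in E'$, define $q^e\in\R^E$ by
\[
q^e_f=\sum_{\pi\ni e,f}\lambda_\pi\chi_\pi(f)\Big(1-\frac{\operatorname{dist}_\pi(e,f)}{\ell}\Big)_+ ,
\]
where consecutive edges of $\pi$ are at distance one. Then $q^e_e=z_e$, and $x+q^e/2$ lies between $x$ and $x'$. Each $q^e_f$ is a multiple of $z_f$ with coefficient in $[0,1]$. Since $\sum_{j\in\mathbb Z}(1-|j|/\ell)_+=\ell$, these coefficients sum over $e$ to at most $\ell$. Hence
\[
\sum_{e\in E'}\ip{r}{q^e}\le\ell\ip{r}{z}.
\]

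Write $Aq^e=\alpha^e+\beta^e$. Here $\beta^e_v$ collects the terms from paths with an endpoint at $v$, and $\alpha^e_v$ collects those from paths and cycles that pass through $v$. As above, $\beta^e_v$ is a multiple of $(Az)_v$ with coefficient in $[0,1]$, and the coefficients sum over $e$ to at most $\ell$. Because $R_v\ge0$ is convex and vanishes at zero,
\[
\sum_{e\in E'}R_v(\beta^e_v)\le\ell R_v\big((Az)_v\big).
\]

A path or cycle through $v$ uses one positive and one negative edge at $v$. So these paths and cycles have total weight at most $\min(t_v,t'_v)$, and each contributes at most $\lambda_\pi/\ell$ to $|\alpha^e_v|$. Thus (i) applies to $\alpha^e_v$. The tent function has total variation at most $2$ along each $\pi$, so $\|\alpha^e\|_1\le2|z_e|$. It follows that $\sum_vR_v(\alpha^e_v)\le\eta|z_e|/2$.

Apply (ii) to $x+q^e/2$, expand with \eqref{eq:expand}, and use $R_v((\alpha+\beta)/2)\le(R_v(\alpha)+R_v(\beta))/2$. Summing over $e\in E'$ gives
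\[
\eta\sum_{e\in E'}\Big(\frac{|z_e|}{2}-l_e\Big)\le\frac{\ell}{2}\big(F(x')-F(x)\big)+\frac{\eta}{4}\sum_{e\in E'}|z_e| ,
\]
which rearranges to the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:drot}}]
Let $V(c)\in[-\infty,\infty)$ be the optimal value at cost $c$. It is concave and nondecreasing, and every minimizer is a supergradient. A concave function is differentiable at almost every point of its domain, so $P^*$ is almost surely unique. Its support is then a forest, because we can move in both directions along a cycle in the support and $F$ is affine in that direction.

Put $B_{ij}=\min(w_i,w_j)$. Let $\psi_e(c)$ be the minimum of $B_e$ and the left derivative of $V$ in coordinate $e$, where the derivative is read as $+\infty$ if $V=-\infty$ to the left of $c$. Then $\psi_e$ is nonincreasing in $c_e$, and $\psi_e(C)=\min(P^*_e,B_e)$ almost surely. Define
\[
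l_e=\psi_e(C-\eta\one_e)-\psi_e(C+\eta\one_e),\qquad Z=4\sum_el_e .
\]
The edges of a forest can be assigned to distinct endpoints, so $\sum_e\psi_e(C)\le\|w\|_1$. Also $\sum_eB_e\le D\|w\|_1/2$. Lemma~\ref{lem:threshold} now gives $\E Z\le18\|w\|_1\eta/\sigma$.

Suppose $AP^*\le w$. Then $P^*_e\le B_e$, and so $\psi_e(C+\eta\one_e)\le P_e^*\le\psi_e(C-\eta\one_e)$. Every $x''\ge0$ satisfies $F(x'')\pm\eta x''_e\ge V(C\pm\eta\one_e)$. If $x''_e\le B_e$, concavity of $V$ turns this into
\[
F(x'')-F(P^*)\ge\eta\max\big(\psi_e(C+\eta\one_e)-x''_e,\ x''_e-\psi_e(C-\eta\one_e)\big)\ge\eta\big(|x''_e-P^*_e|-l_e\big).
\]
Truncation does no harm here, since the second term of the maximum is nonpositive when $\psi_e(C-\eta\one_e)=B_e$. Apply Lemma~\ref{lem:taper} on $\R_+^E$ with $x=P^*$, $x'=P$ and $E'=\{e:P_e\le B_e\}$. This set contains every edge with $P_e<P^*_e$, and it equals $E$ when $AP\le w$.
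\end{proof}

We turn to Theorem~\ref{thm:ot}. Almost surely no cycle has alternating cost zero, and no nontrivial partial sum of $a$ equals a partial sum of $b$. So $P^*$ is unique and its support is a spanning tree $T$. The reduced cost $r$ is a function of $(C,T)$; it vanishes on $T$ and is positive elsewhere.

Given $C$, a spanning tree with nonnegative reduced costs equals $T$ exactly when the solution of $Ax=d$ on that tree is positive. The map $A$ is an affine bijection from $\mathcal H=\{x\in\R^T:\sum_ex_e=1\}$ to the affine hull of $\Delta^m\times\Delta^n$. Therefore, given $(C,T)$, the plan $P^*$ has the law $\mu$ on $\{x\in\mathcal H:x\ge0\}$ with density proportional to
\[
e^{-U(x)},\qquad U(x)=\frac{\lambda}{2}\|Ax-d^0\|_2^2 .
\]
Here $\lambda=0$ in case (U) and $\lambda=N^2/s^2$ in case (G).

Call a nonempty set $Q\subset T$ \emph{alternating} if it consists of every second edge of a path. In case (G), the next proof uses slowly varying shifts in the manner of the Mermin--Wagner argument \cite{pfister}.

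\begin{lem}\label{lem:bottleneck}
There is a function $\kappa(d)\ge0$ with $\E\kappa(d)\lesssim K/N$ such that every alternating set $Q\subset T$ satisfies
\[
|Q|\ \E\Big[\min_{e\in Q}P^*_e\ \Big|\ C,T\Big]\le\E[\kappa(d)\mid C,T].
\]
\end{lem}

\begin{proof}
Put $p=|Q|$. In case (U), $\mu(\min_Qx\ge u)=(1-pu)_+^{N-2}$, so we may take $\kappa=1/(N-1)$.

In case (G), let $X\sim\mu$ and $W=\max(\|AX\|_\infty,\|d^0\|_\infty)$. Then $X_e\le W$ and $\|AX-d^0\|_\infty\le W$. Put
\[
\bar W=\E_\mu W,\qquad t=2\bar W,\qquad \ell=\lceil6\lambda t^2\rceil .
\]
We claim that
\begin{equation}\label{eq:claim}
p\,\E_\mu\min_{e\in Q}X_e\le48\ell^2\bar W .
\end{equation}
This is clear if $p<8\ell^2$, so assume $p\ge8\ell^2$. For $u\in\R$, define
\[
\Omega_u=\{x\in\mathcal H:\ x_e\ge u\text{ on }Q,\ x_e\ge0\text{ off }Q\},\qquad \Psi(u)=\log\int_{\Omega_u}e^{-U}.
\]
Marginals of log-concave functions are log-concave \cite{prekopa}, so $\Psi$ is concave. We bound $\Psi(-t)-\Psi(0)$ from below.

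List $Q$ as $e_1,\dots,e_p$ along the path, and let $e'_k$ be the edge between $e_k$ and $e_{k+1}$. Let $J=\lfloor(p-1)/\ell\rfloor$ and $k_j=1+j\ell$. Choose $\xi_{k_1},\dots,\xi_{k_{J-1}}$ uniformly from $\{0,t\}$, independently of each other and of $X$. Set $\xi_1=0$ and $\xi_k=0$ for $k\ge k_J$, and interpolate linearly between consecutive $k_j$. Put
\[
q=\sum_{k<p}\xi_k(\one_{e'_k}-\one_{e_k}),\qquad X'=X+q\in\Omega_{-t}.
\]
The nonzero entries of $Aq$ are among the differences $\xi_k-\xi_{k+1}$. Hence $\|Aq\|_2^2\le Jt^2/\ell$ and $\|A\,\E q\|_1\le t$. By independence,
\[
\E U(X')-\E U(X)\le\lambda\bar Wt+\frac{\lambda Jt^2}{2\ell}\le\frac{\ell+J}{12}.
\]

Let $\Ent$ denote differential entropy on $\mathcal H$ and $I$ mutual information. Since the $\xi_{k_j}$ are independent,
\[
\Ent(X')-\Ent(X)=I(\xi;X')\ge\sum_{j=1}^{J-1}I(\xi_{k_j};X').
\]
Take $e=e_{k_j}$. By Markov's inequality $\mu(X_e<t)\ge1/2$, so the event $X'_e<0$ has probability at least $1/4$. On this event $\xi_{k_j}=t$. Each term of the sum is therefore at least $(\log2)/4>1/6$.

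The Gibbs variational inequality gives $\Psi(-t)\ge\Ent(X')-\E U(X')$, while $\Psi(0)=\Ent(X)-\E U(X)$. Using $J\ge p/\ell-1$ and $p\ge8\ell^2$, we get
\[
\Psi(-t)-\Psi(0)\ge\frac{J-2-\ell}{12}\ge\frac{p}{24\ell}.
\]
By concavity, for $u>0$,
\[
\mu\Big(\min_Qx\ge u\Big)=e^{\Psi(u)-\Psi(0)}\le\exp\Big(-\frac{pu}{24\ell t}\Big).
\]
Integrating over $u$ proves \eqref{eq:claim}. Since $AP^*=d$, the variable $W$ is a function of $d$. By Jensen's inequality, the required conditional bound holds with $\kappa=48W(1+24\lambda W^2)^2$.

It remains to bound $\E\kappa$. Condition on $b$ and on the component of $a$ orthogonal to $\one_i-m^{-1}(1,\dots,1)$. Then $a_i$ is a Gaussian variable of mean $d^0_i$ and variance at most $1/\lambda$, conditioned to lie in an interval with left endpoint $0$. It is therefore stochastically smaller than $d^0_i+(s/N)|g|$, with $g$ a standard Gaussian. The same holds for the entries of $b$. A union bound gives
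\[
(\E W^5)^{1/5}\lesssim\|d^0\|_\infty+s\sqrt{\log N}/N,
\]
and hence $\E\kappa\lesssim K/N$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ot}}]
Put $\eta=\theta\sigma$ and $L=\lceil1/\theta\rceil\le2/\theta$.

\emph{Step 1: few edges are nearly tight.}
Let $E_1=\{e\notin T:r_e<\eta\}$. Condition on $d$, and let $\psi_e(c)$ indicate that every optimal plan at cost $c$ uses $e$. This function is nonincreasing in $c_e$.

If $e\in E_1$, then $\psi_e(C+\eta\one_e)=0$. Also $\psi_e(C-\eta\one_e)=1$. Indeed, an optimal plan at cost $C-\eta\one_e$ that avoids $e$ would be optimal at cost $C$, and so would equal $P^*$. This is impossible, because the prices determined by $T$ violate the lowered constraint at $e$. Lemma~\ref{lem:threshold} gives
\[
\E\big[\,|E_1|\bigm|d\,\big]\le3\theta\big(N-1+|E|/D\big)\le\tfrac92\theta N .
\]

\emph{Step 2: cutting the tree into segments.}
Root $T$ at a fixed vertex. Some residue class of depths modulo $L$ contains at most $\theta N$ vertices; take the first such class. Mark these vertices, the root, and all endpoints of edges in $E_1$. The marked set $M$ is a function of $(C,T)$. Every vertex is at distance less than $L$ from $M$, and $\E[|M|-1\mid d]\le10\theta N$.

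Let $T_M$ be the smallest subtree containing $M$. Cut it at marked vertices and at its vertices of degree at least three. This leaves at most $2(|M|-1)$ paths, which we call segments. The path from an interior vertex of a segment to $M$ passes through an end of that segment, so each segment has at most $2L$ edges.

The edges of a segment form at most two alternating sets. Let $Z_0$ be the sum of $|Q|\min_QP^*$ over all these sets $Q$. We apply Lemma~\ref{lem:bottleneck} conditionally on $(C,T)$, and then condition on $d$:
\[
\E Z_0\le4\,\E\big[(|M|-1)\kappa(d)\big]\le40\theta N\,\E\kappa(d)\lesssim K\theta .
\]

\emph{Step 3: comparing the plans.}
Let $P\ge0$, and let $z$ equal $P-P^*$ on $T$ and zero elsewhere. Every non-tree edge at an unmarked vertex has $r_e\ge\eta$. Thus
\[
\sum_{v\notin M}|(Az)_v|\le\beta:=\|AP-d\|_1+\frac2\eta\ip{r}{P}.
\]
Decompose $z$ into paths. The part of a path inside $T_M$ consists of complete segments and at most one partial segment at each end. Beyond that part, the path has fewer than $L$ edges at each end. At a marked endpoint, neither of these two pieces occurs. A path that misses $T_M$ has two unmarked endpoints and at most $2L$ edges.

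So, outside the segments that it traverses completely, a path has at most $3L$ edges for each unmarked endpoint. The unmarked endpoints have total weight at most $\beta$, so these edges contribute at most $3L\beta$ to $\|z_-\|_1$.

The paths that traverse a given segment completely are all negative on the same alternating set $Q$, or have no negative edge there. In the first case their total weight is at most $\min_Q|z_e|\le\min_QP^*$. Complete traversals therefore contribute at most $Z_0$, and
\[
\|(P^*-P)_+\|_1=\|z_-\|_1\le Z_0+3L\beta .
\]
Finally,
\[
\|P-P^*\|_1=2\|(P^*-P)_+\|_1+\|P\|_1-1,\qquad \|P\|_1-1\le\tfrac12\|AP-d\|_1 .
\]
This proves \eqref{eq:ot} with $Z=2Z_0$.

For a coupling $P$ we have $\ip{r}{P}=\ip{C}{P-P^*}$. Take $\theta=(\eps/\sigma K)^{1/3}$ if this is at most one. Otherwise the bound on the radius follows from $\rad\le2$ and $K\ge1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fixed}}]
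Write $\ip{y}{y'}_d=\sum_vd_vy_vy'_v$, with norm $\|\cdot\|_d$, and let $\|p\|_*^2=\sum_vp_v^2/d_v$. Put $B_{ij}=\min(d_i,d_j)$ and $F^*=F(P^*)$. Every plan with finite objective has mass at most one and lies in the box $\mathcal B=\prod_e[0,B_e]$.

\emph{Step 1: iterated dual regularization.}
We use the method of multipliers \cite{rock}, started at $y^0$, with $\gamma_k=2^kY$. For $k\ge1$, set
\[
G_k(x,u)=\ip{C}{x}+\sum_vh_v(u_v)+\ip{y^{k-1}}{u-Ax}+\frac{\gamma_k}{2}\|u-Ax\|_*^2,\qquad F_k(x)=\min_uG_k(x,u).
\]
Let $(x^k,u^k)$ be the least-norm minimizer of $G_k$ with $x\in\mathcal B$, and let $V_k$ be the minimum value. Put
\[
y^k_v=y^{k-1}_v+\gamma_k(u^k-Ax^k)_v/d_v .
\]
The function $F_k\le F$ has the form of Problem~\ref{prob:main}. Its penalties are Moreau envelopes plus linear terms, so their derivatives are $\gamma_k/d_v$-Lipschitz. Moreover $\nabla F_k(x^k)=C-A^Ty^k$ and $-y^k_v\in\partial h_v(u^k_v)$.

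The definition of a price vector gives $\ip{C}{x^k}+\sum_vh_v(u^k_v)\ge F^*-\ip{y^*}{u^k-Ax^k}$. Substituting this into $V_k$, we obtain
\begin{equation}\label{eq:telescope}
\begin{aligned}
0\le\gamma_k(F^*-V_k)&\le\ip{y^*-y^{k-1}}{y^k-y^{k-1}}_d-\tfrac12\|y^k-y^{k-1}\|_d^2\\
&=\tfrac12\|y^*-y^{k-1}\|_d^2-\tfrac12\|y^*-y^k\|_d^2 .
\end{aligned}
\end{equation}
In particular $\|y^k-y^{k-1}\|_d\le2\|y^*-y^0\|_d$. Since $u^k\le d$ and $\|d\|_1=2$, it follows that
\begin{equation}\label{eq:mass}
\E\|x^k\|_1\le1+\sqrt2\,Y/\gamma_k\le2 .
\end{equation}

\emph{Step 2: a monotone quantity.}
The center $y^{k-1}$ depends on the noise, so Theorem~\ref{thm:drot} does not apply to $F_k$. We work instead with $S^k=\sum_{j\le k}\gamma_jx^j$.

Run the whole iteration again at cost $C+\tau\one_e$. Mark the new iterates with a tilde, and write $\Delta$ for new minus old. Adding the optimality conditions for $x^k$ and $\tilde x^k$ gives $\tau\Delta x^k_e\le\ip{\Delta y^k}{A\Delta x^k}$. Monotonicity of $\partial h_v$ gives $\ip{\Delta y^k}{\Delta u^k}\le0$. Hence
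\[
\gamma_k\tau\Delta x^k_e\le\ip{\Delta y^k}{\Delta y^{k-1}-\Delta y^k}_d\le\tfrac12\|\Delta y^{k-1}\|_d^2-\tfrac12\|\Delta y^k\|_d^2 .
\]
Since $\Delta y^0=0$, summing gives
\begin{equation}\label{eq:monotone}
\tfrac12\|\Delta y^k\|_d^2\le-\tau\Delta S^k_e .
\end{equation}
Thus $S^k_e$ is nonincreasing in $C_e$.

Let $x''\in\mathcal B$, and let $u''$ attain $F_k(x'')$. Put $p''=u''-Ax''$ and $\tilde p=\tilde u^k-A\tilde x^k$. The quadratic term in $\tilde G_k$ gives
\[
\tilde G_k(x'',u'')\ge\tilde G_k(\tilde x^k,\tilde u^k)+\frac{\gamma_k}{2}\|p''-\tilde p\|_*^2 .
\]
Now $\tilde G_k(x,u)=G_k(x,u)+\tau x_e+\ip{\Delta y^{k-1}}{u-Ax}$, and $G_k(\tilde x^k,\tilde u^k)\ge V_k$. Young's inequality and then \eqref{eq:monotone} at step $k-1$ give
\[
F_k(x'')-V_k\ge\tau(\tilde x^k_e-x''_e)-\frac{\|\Delta y^{k-1}\|_d^2}{2\gamma_k}\ge\tau(x^k_e-x''_e)+\frac{\tau\Delta S^k_e}{\gamma_k}.
\]
Take $\tau=\pm\eta$ with $0<\eta\le\sigma$. Then hypothesis (ii) of Lemma~\ref{lem:taper} holds for $F_k$ at $x^k$, on every edge, with
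\[
l^k_e=\big(S^k_e(C-\eta\one_e)-S^k_e(C+\eta\one_e)\big)/\gamma_k .
\]
We have $0\le S^k_e/\gamma_k\le2B_e$ and $\sum_eB_e\le D$. By \eqref{eq:mass}, $\E\|S^k\|_1/\gamma_k\le4$. Lemma~\ref{lem:threshold} therefore gives $\E\sum_el^k_e\le18\eta/\sigma$.

\emph{Step 3: choosing the scale.}
Suppose $F(P)\le F^*+\eps$. Then $AP\le d$, so hypothesis (i) holds for $F_k$ with $\ell=\lceil2\gamma_k/\eta\rceil\le3\gamma_k/\eta$. Lemma~\ref{lem:taper} gives
\[
\|P-x^k\|_1\le4\sum_el^k_e+\frac{6\gamma_k}{\eta^2}(\eps+F^*-V_k).
\]
Let $J=\lfloor\log_4(Y/\eps)\rfloor\ge1$. By \eqref{eq:telescope}, some deterministic $k\le J$ has $\E[\gamma_k(F^*-V_k)]\le Y^2/2J$. Also $\gamma_k\eps\le2^{-J}Y^2\le Y^2/2J$. We apply the last display to both $P$ and $P^*$ and obtain
\[
\E\,\rad(\eps)\le\frac{144\eta}{\sigma}+\frac{12Y^2}{J\eta^2}.
\]
Take $\eta=(\sigma Y^2/J)^{1/3}$ if this is at most $\sigma$. Otherwise the claim follows from $\rad\le2$.
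\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:matching}}]
Let $C$ be minus the weights, so that $\sigma=1/\rho D\le1$. Let $d_v=1/n$, and let $h_v$ be $0$ on $[0,1/n]$ and $+\infty$ elsewhere. The feasible plans are the fractional matchings divided by $n$, and the optimum is attained at a matching because the graph is bipartite. Linear programming duality gives a price vector with entries in $[-1,0]$. Apply Theorem~\ref{thm:fixed} with $y^0=0$ and $Y=\sqrt2$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
Number the edges $e_1,\dots,e_N$ around the cycle, and write $C_{e_k}=(-1)^k\zeta_k$ and $\Sigma=\sum_k\zeta_k$. The two perfect matchings give plans at distance $2$ whose costs differ by $|\Sigma|/n$. A Gaussian vector with conditional variances equal to one is $1$-smoothed, since $1/\sqrt{2\pi}\le1/2=1/D$. The first part follows, because there $\Sigma$ has variance $N$.

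For the second part, index the frequencies by $-n<j\le n$ and put $\Lambda=\sum_j(1+|j|)^{-1}\lesssim\log N$. Let $\zeta$ be centered Gaussian, with circulant covariance matrix whose eigenvalues are $f_j=\Lambda(1+|j|)/N$. The diagonal entries of the inverse covariance are $N^{-1}\sum_j1/f_j=1$, so the conditional variances equal one. The variance of $\Sigma$ is $Nf_0=\Lambda$. This gives the claim about the radius, with $\eps=\sqrt\Lambda/n$.

It remains to bound the prices. Choose $k_0\in\{1,2\}$ with $(-1)^{k_0}\Sigma\ge0$, and let $u$ be a periodic solution of $u_k-u_{k-1}=\zeta_k-\Sigma\one_{\{k=k_0\}}$. Give the vertex between $e_k$ and $e_{k+1}$ the price $(-1)^ku_k$. The reduced cost is then $|\Sigma|$ on $e_{k_0}$ and zero elsewhere, so these prices are optimal.

We may take $u$ within $|\Sigma|$, in every coordinate, of the solution $\bar u$ of $\bar u_k-\bar u_{k-1}=\zeta_k-\Sigma/N$ with $\sum_k\bar u_k=0$. Finally,
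\[
\E\bar u_k^2=\frac1N\sum_{j\ne0}\frac{f_j}{4\sin^2(\pi j/N)}\le\sum_{j\ne0}\frac{\Lambda}{8|j|}\lesssim\Lambda^2 .
\]
Hence we may take $y^0=0$ and $Y\lesssim\log N$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:quad}}]
We work on $\mathcal G$. Let $F$ be the quadratic DROT objective, and put $\eps(P)=F(P)-F(P_\gamma)$.

Let $t=AP_\gamma$ and $y=\gamma(d-t)$. If $t_v>0$, then $v$ has a neighbor $v'$ with $y_v+y_{v'}=C_{vv'}\ge-1$. Since $y_{v'}\le\gamma d_{v'}$, we get $t_v\le d_v+d_{v'}+1/\gamma$. Thus
\begin{equation}\label{eq:apriori}
\|AP_\gamma\|_\infty\le3\|d\|_\infty .
\end{equation}
For the first part, apply Theorem~\ref{thm:drot} with $w_v=3H/N$ and $\ell=\lceil6\Gamma H/\eta\rceil$. By \eqref{eq:expand} we have $\frac\gamma2\|A(P-P_\gamma)\|_2^2\le\eps(P)$. So the total masses of $P$ and $P_\gamma$ differ by at most $\sqrt{\eps(P)/2\Gamma}\le\eta+\eps(P)/\eta$. Together these give, for all $P\ge0$,
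\begin{equation}\label{eq:q1}
\|P-P_\gamma\|_1\lesssim Z+\eta+\frac{\Gamma H\eps(P)}{\eta^2},\qquad \E Z\lesssim\frac{H\eta}{\sigma}.
\end{equation}
Take $\eta=(\sigma\Gamma\eps)^{1/3}\le\sigma$.

For the second part, let $y^*$ be the OT prices. Every vertex lies on a tight edge and the graph is complete, so the source prices differ from each other by at most $2$. After a shift, we may therefore assume $\|y^*\|_\infty\le2$. We have
\[
\eps(P)\ge F(P)-F(P^*)=\ip{r}{P}+\ip{y^*}{AP-d}+\frac\gamma2\|AP-d\|_2^2 .
\]
For any vector $p$, Young's inequality gives $|\ip{y^*}{p}|\le\frac\gamma4\|p\|_2^2+4/\Gamma$ and $\|p\|_1\le\frac\gamma4\|p\|_2^2+1/\Gamma$. Hence $\ip{r}{P}+\|AP-d\|_1\le\eps(P)+5/\Gamma$. By \eqref{eq:ot},
\begin{equation}\label{eq:q2}
\|P-P^*\|_1\le Z+\frac{24}{\sigma\theta^2}\Big(\eps(P)+\frac5\Gamma\Big),\qquad\E Z\lesssim K\theta .
\end{equation}
Take $P=P_\gamma$ and $\theta=(\sigma\Gamma K)^{-1/3}\le1$.
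\end{proof}

\subsection{Algorithmic Details}

We use the following result of Lu and Xiao \cite[Theorem 1]{luxiao}. Let $F$ be the sum of a separable closed convex function and a smooth convex function on $\R^M$ whose $e$th partial derivative is $L_e$-Lipschitz in coordinate $e$. Let $x^*$ be a minimizer. After $k$ proximal coordinate steps of size $1/L_e$ at independent uniform coordinates,
\[
\E F(x^k)-F(x^*)\le\frac{M}{M+k}\Big(\frac12\sum_eL_e(x^0_e-x^*_e)^2+F(x^0)-F(x^*)\Big).
\]

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:pf}}]
A step of \textsc{Project and Forget} is such a coordinate step, with $M=|E|$ and $L_e=2\gamma$. Since $P_\gamma\ge0$, we have $2\|P_\gamma\|_2^2\le\|AP_\gamma\|_2^2$. By \eqref{eq:expand} and complementary slackness, $F(0)-F(P_\gamma)=\frac\gamma2\|AP_\gamma\|_2^2$. On $\mathcal G$, the bound \eqref{eq:apriori} now gives
\[
\E\big[\eps(P^{(S)})\bigm|C,d\big]\le\frac{\gamma\|AP_\gamma\|_2^2}{S}\le\frac{9\Gamma(N\|d\|_\infty)^2}{S}.
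\]
Let $c>0$ be a sufficiently small absolute constant. For the first part, take expectations in \eqref{eq:q1} with $\eta=c\sigma\delta/H$. For the second part, the choice of $S$ gives $\E[\one_{\mathcal G}\,\eps(P^{(S)})]\le9/\Gamma$, and we take expectations in \eqref{eq:q2} with $\theta=c\delta/K$. In both cases the result is at most $\delta$ once $c_0$ is large enough.
\end{proof}

\end{document}
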